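\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title[Holes in Random Partial Sphere Coverings]{A Sharp Dimension Threshold for Holes\\ in Random Partial Sphere Coverings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60D05; Secondary 60F05, 52C17}
\keywords{Connectivity threshold, high-dimensional probability, Poisson approximation, random covering, vacant set}

\begin{abstract}
We ask when the set left uncovered by $N$ independent uniform caps of measure $1/N$ on $\Sp$ is connected. Put $n=d-1$ and $\Lambda=Nn^{-5}(\pi e^2/2n)^{n/2}$, and let $N\to\infty$ with $d\ge2$ depending arbitrarily on $N$. We prove that the uncovered set is connected with probability tending to one if and only if $\Lambda\to0$, and disconnected with probability tending to one if and only if $\Lambda\to\infty$. The transition occurs at $d\sim2\log N/\log\log N$ and leaves at most one dimension undecided. If $\Lambda$ stays bounded away from $0$ and $\infty$, the number of holes is asymptotically Poisson. For $d\to\infty$ with $d=O(\log N)$, we also determine the expected number of holes up to constant factors.
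\end{abstract}

\maketitle

\section{Introduction and main results}

If $N$ caps of measure $1/N$ are placed at random on the unit sphere $\Sp$, into how many pieces do they cut the part that they miss? Let $\sigma$ be the uniform probability measure on $\Sp$. For $N\ge3$, choose $t=t(N,d)\in(0,1)$ so that the cap $C_N(x):=\{y\in\Sp:\ip xy\ge t\}$ has measure $1/N$. For independent points $X_1,\dots,X_N$ with law $\sigma$, set
\[
U:=\Sp\setminus\bigcup_{i=1}^NC_N(X_i),\qquad V_N:=1-\sigma(U).
\]
Hoehner and Kur \cite{HK} proposed this model as a geometric form of the balls-into-bins problem. The mean $\E[V_N]=1-(1-1/N)^N$ is the same in every dimension. Hoehner and Th\"ale \cite{HT} proved a central limit theorem for $V_N$ when $d\le\alpha\log N$ and $\alpha$ is small enough.

In the occupancy problem, counting the empty bins is the same as measuring the unoccupied space. On the sphere these are different questions, and we study the first. Define the \emph{number of holes} by
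\[
H_N:=\#\{\text{connected components of }U\}-1 .
\]
By Alexander duality, $H_N$ is the reduced Betti number of the covered set in degree $d-2$.

Much is known about holes in a fixed dimension. Hall \cite{Hall} and Janson \cite{Janson} studied the last uncovered regions at high intensity. For random \v Cech complexes, Kahle and Meckes \cite{KM} showed that empty simplices govern the Betti numbers in the sparse regime. Yogeshwaran, Subag and Adler \cite{YSA} treated the regime of constant density, where the Betti numbers grow linearly in $N$. Bobrowski \cite{Bob} obtained sharp thresholds and Poisson limits in the dense regime, and Edelsbrunner and Nikitenko \cite{EN} counted critical simplices on the sphere.

In growing dimension, Hu \cite{Hu} studies the connectivity of spherical random geometric graphs, which concerns the covered set. Charbonneau and Michelen \cite{CM} study the density at which the Euclidean vacant set stops percolating. The set $U$ is also the solution set of a spherical perceptron with negative margin, whose topology has been examined by methods of statistical physics \cite{Ann,KD}. We know of no earlier determination of the order of $H_N$, or of the connectivity threshold for $U$, when the dimension grows.

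Throughout, we write $n:=d-1$ and
\begin{equation}\label{eq:Lambda}
\Lambda=\Lambda(N,d):=\frac{N}{n^5}\Big(\frac{\pi e^2}{2n}\Big)^{n/2}.
\end{equation}
The notation $a\asymp b$ means that $a/b$ stays between two positive constants, and $d_{TV}$ is the total variation distance. Limits in $N$ may be taken along subsequences.

\begin{theorem}\label{thm:main}
Let $N\to\infty$, and let $d=d(N)\ge2$ be arbitrary.
\begin{enumerate}
\item[(a)] If $\Lambda\to0$, then $\PP(U\text{ is connected})\to1$.
\item[(b)] If $\Lambda\asymp1$, then $\E[H_N]\asymp1$ and
\[
d_{TV}\big(H_N,\operatorname{Poisson}(\E[H_N])\big)\longrightarrow0 .
\]
\item[(c)] If $\Lambda\to\infty$, then $H_N\to\infty$ in probability. If also $d\to\infty$, then $\E[H_N]\asymp\Lambda$ and $H_N/\E[H_N]\to1$ in probability.
\end{enumerate}
In particular, $\PP(U\text{ is connected})$ tends to $1$ if and only if $\Lambda\to0$, and to $0$ if and only if $\Lambda\to\infty$.
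\end{theorem}

The main ingredient is an estimate for the mean. We say that a component of $U$ is \emph{enclosed by $d$ caps} if it lies in a spherical simplex spanned by $d$ of the points $X_i$ whose caps cover the boundary of that simplex.

\begin{theorem}\label{thm:mean}
Fix $\alpha>0$, and suppose that $d\to\infty$ and $d\le\alpha\log N$. Then
\[
\E[H_N]\asymp\Lambda\,t^{\,n},
\]
with constants depending only on $\alpha$. Moreover, one can select a random number $Y$ of components of $U$, each enclosed by $d$ caps, such that $\E|H_N-Y|=o(\E[H_N])$.
\end{theorem}

\begin{remark}\label{rem:window}
The quantity $\Lambda(N,d)$ decreases in $d$, and $\Lambda(N,d+1)/\Lambda(N,d)\asymp d^{-1/2}$. Let $d_*(N)$ be the largest $d$ with $\Lambda(N,d)\ge d^{-1/4}$. Then
\[
d_*(N)\sim\frac{2\log N}{\log\log N}.
\]
By Theorem~\ref{thm:main}, with probability tending to one, $U$ is disconnected if $2\le d<d_*(N)$ and connected if $d>d_*(N)$. Case (b) does occur: take $N=\lceil1/\Lambda(1,d)\rceil$ and let $d\to\infty$. We do not determine the constant factor in Theorem~\ref{thm:mean}.
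\end{remark}

These results show that the topology of $U$ changes abruptly inside the range of dimensions treated in \cite{HT}. Neither the mean of the covered volume nor its limit law detects the change. They also show that the simplest obstruction to connectivity dominates, as it does for sparse complexes in \cite{KM}. Here the density stays fixed, and the number of other caps that a given cap meets is typically exponential in $d$ near the threshold.

The proof uses the critical points of $F(y):=\max_i\ip{X_i}y$. The idea of comparing a critical simplex with its nearest facet is taken from \cite{Bob}. Counting critical points gives the exponential factor in \eqref{eq:Lambda}, which is that of Janson's covering constant \cite{Janson}. It does not give the factor $n^{-5}$, which is the mean squared distance from the circumcenter of a critical simplex to its boundary. The main task is to show that all other holes are negligible at this precision. We first show that a saddle of $F$ almost never separates two deep parts of $U$. We then construct escape paths from almost all of the remaining local minima.

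\section{Preliminaries}

The positive constants $c,C,C_1,C_2$ depend at most on $\alpha$, and $c,C$ may change from line to line.

Put $\varrho_h:=\sqrt{1-h^2}$, and let $s(h)$ be the measure of a cap $\{\ip x\cdot\ge h\}$. Then $s(h)=\int_h^1f$, where
\[
f(h)=c_d\,\varrho_h^{\,n-2},\qquad c_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma(n/2)}=\sqrt{\frac n{2\pi}}\,\big(1+O(1/n)\big).
\]
The identity $\int_h^1xf(x)\,dx=c_d\varrho_h^n/n$ and an integration by parts give
\begin{equation}\label{eq:cap}
h\,s(h)\le\frac{c_d\varrho_h^n}{n}\le\min\Big\{1,\ h+\frac1{nh}\Big\}\,s(h),\qquad 0<h<1.
\end{equation}
Thus $f(h)\le ns(h)/\varrho_h^2$, and therefore
\begin{equation}\label{eq:growth}
s(h-\varrho_h^2w)\le e^{nw}s(h),\qquad 0\le w\le h/\varrho_h^2 .
\end{equation}
Also $\varrho_t^n\le C\sqrt n/N$. In particular, $t\ge c$ for large $N$ if $d\le\alpha\log N$.

Let $I\subseteq[N]:=\{1,\dots,N\}$ have $k+1$ elements, where $1\le k\le n$. Write the point of the affine hull of $X_I=(X_i)_{i\in I}$ closest to the origin as $hp$, with $p\in\Sp$ and $h>0$. Then
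\[
X_i=hp+\varrho_hu_i,\qquad i\in I,
\]
for unit vectors $u_i$ in a $k$-dimensional subspace of $p^\perp$. We call $p$ the \emph{center}, $h$ the \emph{level}, and $(u_i)_{i\in I}$, taken up to isometry, the \emph{shape} of $I$. The spherical Blaschke--Petkantschin formula gives their distribution.

\begin{prop}[{\cite[Theorem 3]{EN}}]\label{prop:BP}
The level and the shape are independent, and $h^2$ has the $\operatorname{Beta}(\frac{d-k}2,\frac{kn}2)$ distribution. The shape has a density proportional to $\Delta^{d-k}$ with respect to the uniform measure on $(\mathbb S^{k-1})^{k+1}$, where $\Delta:=k!\operatorname{vol}_k(\conv\{u_i\})$.
\end{prop}

The set $I$ is \emph{centered} if $\sum_ia_iu_i=0$ for some positive numbers $a_i$ with sum $1$. It is \emph{critical} if, in addition, $\ip{X_l}p<h$ for all $l\notin I$. A critical set is a \emph{pit} if $|I|=d$, and a \emph{gate} if $|I|=d-1$.

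We always work on the following event of probability one. Any $d$ or fewer of the points are linearly independent, and no $d+1$ lie on an affine hyperplane. Different sets $I$ have different levels, and no barycentric coordinate of any of the points $hp$ vanishes.

Given $I$, we write any other point as $x=h_xp+\varrho_{h_x}u_x$, with $u_x$ a unit vector in $p^\perp$, and we put $w_x:=(h-h_x)/\varrho_h^2$. If $x$ is uniform and independent of $X_I$, then, given $X_I$, the direction $u_x$ is uniform and independent of $w_x$. By \eqref{eq:growth}, for $0\le w\le h$,
\begin{equation}\label{eq:shell}
\PP(w_x\le w\mid X_I)\le e^{nw}s(h),\qquad \PP(0<w_x\le w\mid X_I)\le(e^{nw}-1)s(h).
\end{equation}
If $\ip xy\ge h$ for a point $y$ within angle $\theta\le1$ of $p$, then $h_x\ge\cos(\arccos h+\theta)$, and so
\begin{equation}\label{eq:near}
w_x\le\frac\theta{\varrho_h}+\frac{\theta^2}{2\varrho_h^2}.
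\end{equation}

We also need three classical facts.
\begin{enumerate}
\item[(F1)] For $m$ independent standard Gaussian points in $\R^\ell$, the convex hull misses the origin with probability $2^{1-m}\sum_{i<\ell}\binom{m-1}i$ \cite{Wendel}.
\item[(F2)] Let $S$ be a standard $n\times n$ Wishart matrix with $m\ge n$ degrees of freedom, and let $v$ be a fixed unit vector. Then $\ip v{Sv}\sim\chi^2_m$ and $1/\ip v{S^{-1}v}\sim\chi^2_{m-n+1}$ \cite[Section 3.2]{Muir}.
\item[(F3)] If $Y$ takes values in $\{0,1,\dots\}$ and $\mu>0$, then
\[
d_{TV}(Y,\operatorname{Poisson}(\mu))\le\sup_{\|g\|_\infty\le2}\big|\E[Yg(Y)-\mu g(Y+1)]\big|,
\]
see \cite[Chapter 1]{BHJ}.
\end{enumerate}

\section{Proof of Theorem \ref{thm:mean}}

Unless we say otherwise, in this section $d\to\infty$, $d\le\alpha\log N$, and $N$ is sufficiently large. We begin with the geometry of the shapes. A centered set is called \emph{regular} if
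\[
\max_ia_i\le\frac{A\sqrt{\log n}}n\qquad\text{and}\qquad\max_{i\ne j}|\ip{u_i}{u_j}|\le n^{-0.4},
\]
where $A$ is the absolute constant in the next lemma.

\begin{lemma}\label{lem:regular}
Let $|I|=k+1$ with $k\in\{n-1,n\}$. Then $\PP(I\text{ is centered})\le d^22^{-k}$, and for $k=n$ this probability is $\asymp\sqrt n\,2^{-n}$. If $A$ is large enough, then
\[
\PP(I\text{ is centered but not regular})\le n^{-10}2^{-n}.
\]
\end{lemma}

\begin{proof}
Let $\PP_0$ and $\E_0$ refer to independent uniform points $u_1,\dots,u_{k+1}\in\mathbb S^{k-1}$. Put $q=d-k\in\{1,2\}$ and $D_i=|\det(u_l:l\ne i)|$. Replacing each $u_i$ by $\varepsilon_iu_i$, with $\varepsilon_i=\pm1$, preserves $D=(D_i)$ and turns $\Delta$ into $|\sum_i\pm\varepsilon_iD_i|$. Exactly two sign patterns give a centered simplex, and for these $\Delta=\|D\|_1$ and $a_i=D_i/\|D\|_1$. Hence, for any event $B$ that is invariant under sign changes,
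\begin{equation}\label{eq:signs}
\PP(\text{centered},B)=2^{-k}\,\frac{\E_0[\|D\|_1^q\mathbf 1_B]}{\E_0[\Delta^q]},\qquad \E_0[\Delta^q]\ge\E_0[D_1^q].
\end{equation}
This proves the first bound.

Write $u_i=G_i/r_i$, where $G$ is a standard Gaussian $k\times(k+1)$ matrix with columns $G_i$ of length $r_i$. Let $S=GG^T$ and $O=S^{-1/2}G$, and let $\gamma$ be a unit vector spanning $\ker G=\ker O$. Then $S$ and $O$ are independent, $\gamma$ is uniform up to sign, and
\begin{equation}\label{eq:minors}
D_i\prod_{l\ne i}r_l=|\gamma_i|\sqrt{\det S}.
\end{equation}
The lengths $r_l$ are independent of the directions $u_l$. Therefore
\[
(\E r_1)^k\,\E_0\|D\|_1=\E\|\gamma\|_1\,\E\sqrt{\det S},\qquad(\E r_1)^k\,\E_0\|D\|_2\le\E\sqrt{\det S},
\]
the second relation by Jensen's inequality. Since $\E\|\gamma\|_1\asymp\sqrt k$, it follows that $\E_0\|D\|_1\asymp\sqrt k\,\E_0\|D\|_2$. Khintchine's inequality gives $\E_0\Delta\asymp\E_0\|D\|_2$. The estimate for $k=n$ now follows from \eqref{eq:signs}.

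Finally, let $B$ be the event that one of the two regularity conditions fails, with $D_i/\|D\|_1$ in place of $a_i$. By \eqref{eq:minors}, $D_i$ is proportional to $|\gamma_i|r_i$. Gaussian tail bounds show that, for any given $C'$, we have $\PP_0(B)\le n^{-C'}$ once $A$ is large. From $\E_0[D_1^b]=\prod_{j\le k}\E[\chi_j^b]/(\E[\chi_k^b])^k$ we obtain
\[
\frac{\E_0[D_1^{2q}]}{(\E_0[D_1^q])^2}\le\prod_{j=1}^k(1+C/j)\le n^C.
\]
The last claim follows from \eqref{eq:signs} and the Cauchy--Schwarz inequality.
\end{proof}

Regularity will be used in the following form. Let $K\subset I$ with $|K|=j\le n^{0.9}$, and let $\xi$ be a unit vector. Then
\begin{equation}\label{eq:bj}
\min_{i\in I\setminus K}\ip{u_i}\xi\le b_j:=\frac{2A\sqrt{\log n}}n\,\big(j+j^2n^{-0.4}\big)^{1/2}.
\end{equation}
Indeed, $\sum_{i\notin K}a_i\ge\frac12$ and $\sum_{i\notin K}a_i\ip{u_i}\xi\le|\sum_{i\in K}a_iu_i|\le b_j/2$.

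For a centered set of size $d$, let $\iota$ be the distance from the origin to the boundary of the simplex $\conv\{u_i\}\subset\R^n$.

\begin{lemma}\label{lem:shape}
Conditionally on a set of size $d$ being centered, the following hold.
\begin{enumerate}
\item[(i)] $\PP(\iota\ge cn^{-5/2})\ge\frac12$ and $\E[\iota^2]\le Cn^{-5}$.
\item[(ii)] Let $\ell=\lceil n^{0.03}\rceil$, and let $x_1,\dots,x_\ell$ be independent uniform unit vectors in $\R^n$, independent of the shape. With probability at least $1-e^{-\ell}$, there is a unit vector $\xi\perp x_1,\dots,x_\ell$ with $\max_i\ip{u_i}\xi\le n^{-1.85}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the notation of the previous proof with $k=n$, and reweight the law of $G$ by $\mathbf 1\{\text{centered}\}\,\|\gamma\|_1\sqrt{\det S}$. By \eqref{eq:minors}, the directions $u_i$ then have the required conditional law. The weight factorizes, so $S$ and $O$ remain independent, and $S$ is now Wishart with $n+2$ degrees of freedom. The vector $\gamma$, chosen positive, has a density at most $C$ with respect to the uniform law on the positive part of $\Sp$. Given $\gamma$, the rows of $O$ form a uniform orthonormal basis of $\gamma^\perp$.

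By (F2), given $O$, we have $r_i^2\sim(1-\gamma_i^2)\chi^2_{n+2}$. Hence the event
\[
\Omega:=\Big\{\|\gamma\|_1\ge\tfrac12\sqrt n,\quad\max_i\gamma_i\le\tfrac12,\quad\tfrac12\sqrt n\le r_i\le2\sqrt n\ \text{ for all }i\Big\}
\]
has probability at least $1-e^{-cn}$. For $\zeta\in\gamma^\perp$, put $v(\zeta)=S^{-1/2}O\zeta$, so that $\ip{G_j}{v(\zeta)}=\zeta(j)$, the $j$th coordinate of $\zeta$. We apply this to
\[
\zeta_i:=\lambda_i(1,\dots,1)-\mathbf e_i\in\gamma^\perp,\qquad\lambda_i:=\gamma_i/\|\gamma\|_1 ,
\]
where $\mathbf e_i$ is the $i$th standard basis vector. On $\Omega$ we have $\frac12\le|\zeta_i|\le2$.

(i) The facet of $\conv\{G_j\}$ opposite to $G_i$ lies in the hyperplane $\{\ip\cdot{v(\zeta_i)}=\lambda_i\}$. Its distance from the origin is $\lambda_iT_i/|\zeta_i|$, where $T_i:=|\zeta_i|/|v(\zeta_i)|$. Given $\gamma$, each $T_i$ has the $\chi_3$ distribution, by (F2). Since
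\[
\frac{\conv\{G_j\}}{\max_jr_j}\subseteq\conv\{u_j\}\subseteq\frac{\conv\{G_j\}}{\min_jr_j},
\]
we have $\iota\asymp n^{-1}\min_i\gamma_iT_i$ on $\Omega$. Each $\gamma_i$ has a density at most $C\sqrt n$, and $\E[1/T_i]\le C$. A union bound gives $\PP(\iota\le\varepsilon n^{-5/2})\le C\varepsilon+e^{-cn}$. For the upper bound, take the index with the smallest $\gamma_i$, and use $\E[\min_i\gamma_i^2]\le Cn^{-3}$ and $\iota\le1$.

(ii) Let $K$ index the $m:=\lceil n^{0.05}\rceil$ smallest coordinates of $\gamma$. Represent a uniform unit vector as a normalized Gaussian vector. A binomial tail bound then shows that, outside an event of probability $C\exp(-cn^{0.06})$,
\begin{equation}\label{eq:small}
\lambda_i\le2n^{-1.94}\qquad\text{for all }i\in K.
\end{equation}
Condition on such a $\gamma$. We look for $\zeta\in\conv\{\zeta_i:i\in K\}$ with $v(\zeta)\perp x_1,\dots,x_\ell$. This means that $\zeta$ is orthogonal to the span of the vectors $O^TS^{-1/2}x_l$, which is a uniform $\ell$-dimensional subspace of $\gamma^\perp$. So such a $\zeta$ exists with probability $\PP(0\in\conv\{\Gamma\zeta_i:i\in K\})$, where $\Gamma$ is a standard Gaussian $\ell\times d$ matrix.

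By \eqref{eq:small}, the Gram matrix of $(\zeta_i)_{i\in K}$ is $\mathrm{Id}+M$, where all entries of $M$ are $O(n^{-1.9})$. The density of $(\Gamma\zeta_i)_{i\in K}$ with respect to the standard Gaussian law therefore has second moment $\det(\mathrm{Id}-M^2)^{-\ell/2}\le2$. By the Cauchy--Schwarz inequality and (F1), $\zeta$ fails to exist with probability at most $(2\cdot2^{1-m}m^\ell)^{1/2}\le e^{-m/4}$.

Suppose that $\Omega$ occurs and that $\zeta=\sum_{i\in K}\tau_i\zeta_i$ is such a convex combination. Put $\bar\lambda=\sum_{i\in K}\tau_i\lambda_i$, and $\tau_j=0$ for $j\notin K$. Then $\ip{G_j}{v(\zeta)}=\bar\lambda-\tau_j$ for all $j$. Some $\tau_j$ is at least $1/m$, so $|v(\zeta)|\ge1/(4m\sqrt n)$. Hence $\xi=v(\zeta)/|v(\zeta)|$ satisfies $\ip{u_j}\xi\le8m\bar\lambda\le n^{-1.85}$ for all $j$. The failure probabilities add up to at most $e^{-\ell}$.
\end{proof}

We can now define the holes that dominate. The \emph{depth} of a level $h\in[0,t)$ is
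\[
\delta(h):=1-\varrho_t^2/\varrho_h^2,\qquad\text{so that}\qquad t^2=h^2+\delta(h)\varrho_h^2 .
\]
Set $\delta_0:=d^{-3.6}$ and $\delta_1:=n^{-1.98}$. If $\delta(h)\le\delta_1$, then $h\ge c$ and $\varrho_h\asymp\varrho_t$, and $s(h)\le2/N$ by \eqref{eq:growth}. A centered set of size $d$ is called \emph{hollow} if $h<t$ and
\[
\delta(h)\le\min\{\iota^2,\delta_0\}.
\]
Let $Y$ be the number of hollow pits, let $\mu:=\E[Y]$, and let $\mu_0$ be the expected number of hollow sets. Finally, put
\[
\nu:=n\binom Nd\varrho_t^{\,n^2}\,\PP([d]\text{ is centered}).
\]

\begin{lemma}\label{lem:hollow}
We have $\mu\asymp\mu_0\asymp\nu n^{-5}\asymp\Lambda t^n$. The centers of the hollow pits lie in distinct components of $U$, each enclosed by $d$ caps. In particular $H_N\ge Y-1$. Moreover, $\PP(H_N<Y)=o(\mu)$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:BP} and the substitution $1-h^2=\varrho_t^2/(1-\delta)$, the expected number of centered $d$-sets with depth in $d\delta$ is
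\begin{equation}\label{eq:intensity}
\frac{\nu\,(1-\delta)^{-n^2/2-1}}{n\,h\,B(\frac12,\frac{n^2}2)}\,d\delta\ \asymp\ \nu\,(1-\delta)^{-n^2/2-1}\,d\delta,\qquad0<\delta\le\delta_1 .
\end{equation}
The shape is independent of the depth. Lemma~\ref{lem:shape}(i) therefore gives $\mu_0\asymp\nu\,\E[\min\{\iota^2,\delta_0\}]\asymp\nu n^{-5}$. A hollow set is a pit with conditional probability $(1-s(h))^{N-d}\ge c$, so $\mu\asymp\mu_0$. By \eqref{eq:cap},
\begin{equation}\label{eq:rho}
\varrho_t^n=\frac{nt}{c_dN}\big(1+O(1/n)\big).
\end{equation}
Lemma~\ref{lem:regular} and Stirling's formula now yield
\[
\nu\asymp\frac{n^{3/2}N}{(n+1)!}\Big(\frac{nt}{2c_d}\Big)^n\asymp Nt^n\Big(\frac{\pi e^2}{2n}\Big)^{n/2}.
\]

Let $I$ be a hollow pit. A point $z$ on the relative boundary of $\conv X_I$ satisfies $|z|^2\ge h^2+\iota^2\varrho_h^2\ge t^2$. Hence $\max_{i\in I}\ip{X_i}{z/|z|}\ge|z|\ge t$, and the boundary of the spherical simplex spanned by $X_I$ is covered by its own caps. Its interior contains $p$, and $p\in U$ because $F(p)=h<t$. Different pits are different facets of $\conv\{0,X_1,\dots,X_N\}$, so their spherical simplices have disjoint interiors. This proves the second assertion.

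Each of these simplices lies in a cap of measure $s(h)\le2/N$. So $H_N<Y$ forces $1-V_N\le2Y/N$. Moving one point changes $V_N$ by at most $1/N$, as in \cite{HT}. The bounded differences inequality and Markov's inequality give
\[
\PP(H_N<Y)\le\PP(V_N\ge0.8)+\PP(Y\ge N/10)\le e^{-cN}+10\mu/N.
\]
This is $o(\mu)$, because $\mu\ge\exp(-C\log^2N)$.
\end{proof}

For the upper bound we follow the sets $U_h:=\{F<h\}$ as $h$ increases from $t$ to $1$. These sets are semialgebraic, so they have finitely many components, and $U_t=U$. The next two lemmas hold for all $d\ge3$ and $N\ge3$. They are a form of Morse theory for distance functions, and we include direct proofs.

\begin{lemma}\label{lem:local}
Let $F(y)=h\in(0,1)$. If $y$ is the center of a pit, then it is an isolated point of $\{F\le h\}$. If it is the center of a gate, then it lies in the closure of one or two components of $U_h$. In every other case it lies in the closure of exactly one component of $U_h$.
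\end{lemma}

\begin{proof}
Let $I=\{i:\ip{X_i}y=h\}$ and $z=y/h$, and put
\[
Q=\{z'\in\R^d:\ip{X_i}{z'}\le1\text{ for all }i\},\qquad Q^+=\{z'\in Q:|z'|>|z|\}.
\]
Radial projection maps $Q^+$ into $U_h$. A point $y'\in U_h$ near $y$ is the projection of the point $y'/F(y')\in Q^+$, which is near $z$. Near $z$, the set $Q$ coincides with $z+\mathcal K$, where $\mathcal K=\{v:\ip{X_i}v\le0\text{ for }i\in I\}$.

Suppose first that $\ip z{v_0}>0$ for some $v_0\in\mathcal K$, which we take to be short. For every $z'\in Q^+$ close enough to $z$, the segment $[z',z'+v_0]$ lies in $Q^+$. It ends in the convex subset $Q\cap\{\ip\cdot z>|z|^2\}$ of $Q^+$, whose closure contains $z$. Thus $y$ lies in the closure of exactly one component.

Otherwise $z$ lies in the positive hull of $X_I$, by Farkas' lemma. Then $I$ is critical with center $y$. Write $v\in\mathcal K$ as $v_1+v_2$, with $v_1\in\operatorname{span}X_I$ and $v_2\in L:=X_I^\perp$. All coefficients of $z$ in the basis $X_I$ are positive, so $\ip z{v_1}\le-\varepsilon|v_1|$ for some $\varepsilon>0$ independent of $v$. For small $v$, the norm $|z+\tau v_1+v_2|$ therefore decreases in $\tau\in[0,1]$, strictly if $v_1\neq0$. So each point $z+v\in Q^+$ near $z$ is joined within $Q^+$ to $z+v_2$, and $v_2\ne0$. A small punctured ball around $z$ in $z+L$ lies in $Q^+$. It is empty, has two components, or is connected, according as $\dim L=d-|I|$ is $0$, $1$ or larger.
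\end{proof}

Fix $t'\le t$, and call a component of $U_h$ \emph{deep} if it contains a point where $F<t'$. Call a gate of level $h\ge t$ \emph{separating} if its center lies in the closures of two different deep components of $U_h$.

\begin{lemma}\label{lem:merge}
The number of deep components of $U$ exceeds the number of separating gates by at most one. Consequently,
\begin{equation}\label{eq:crude}
\E[H_N]\le N\big(C/\sqrt n\big)^n
\end{equation}
with an absolute constant $C$.
\end{lemma}

\begin{proof}
In each deep component of $U$, mark one point with $F<t'$. Let $m(h)$ be the number of components of $U_h$ that contain a marked point. This function is nonincreasing and left-continuous on $[t,1]$. Also $m(1)\le1$, because $U_1$ is the sphere minus finitely many points.

A nested intersection of compact connected sets is connected. Hence $m(h+)$ is the number of components of $\{F\le h\}$ that contain a marked point. By Lemma~\ref{lem:local}, the set $\{F\le h\}$ consists of isolated points and the closures of the components of $U_h$. These closures are disjoint, except that two of them may meet at the center of a gate of level $h$. There is at most one such gate. So each jump of $m$ has size one and is caused by a separating gate.

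For $t'=t$ all components are deep, so $H_N$ is at most the number of $n$-sets of level at least $t$. By Proposition~\ref{prop:BP}, the expected number of these sets is
\begin{equation}\label{eq:gates}
\binom Nn\varrho_t^{\,n(n-1)}\le\Big(\frac{eN}n\Big)^n\Big(\frac{C\sqrt n}N\Big)^{n-1}.\qedhere
\end{equation}
\end{proof}

From now on, $t'$ is the level of depth $\delta_1$, and $Z_1$ is the number of separating gates for this choice.

\begin{lemma}\label{lem:Z1}
We have $\E[Z_1]=o(\mu)$.
\end{lemma}

\begin{proof}
Condition on $X_I$, where $|I|=n$ and $I$ is centered and regular, with level $h\ge t$. Write $\varrho=\varrho_h$, $J=\lceil n^{0.01}\rceil$ and $b=b_J\le C\sqrt{J\log n}/n$. Define $\theta$ by $\tan(\theta/2)=2\varrho b/h$, and consider the small sphere
\[
\Sigma:=\{y_\xi=\cos\theta\,p+\sin\theta\,\xi:\ \xi\perp p,\ |\xi|=1\}\cong\mathbb S^{n-1}.
\]
In this proof we say that $x$ \emph{covers} $y$ if $\ip xy\ge h$.

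Assume that $I$ is a gate, so that $w_x>0$ for all the other points $x$. Suppose that such a point covers $y_\xi$. Since $\theta\le C\varrho b$, \eqref{eq:near} gives $w_x\le Cb$. Hence $h_x>0$ and $\varrho_{h_x}\le2\varrho$. The inequality $h\le h_x\cos\theta+\varrho_{h_x}\sin\theta\,\ip{u_x}\xi$ then yields
\begin{equation}\label{eq:cover}
w_x\le C_1b\,\ip{u_x}\xi .
\end{equation}
Consider the following two conditions on the points outside $I$.
\begin{enumerate}
\item[(1)] At most $J/4$ of them have $w_x\le(\log J)/(2n)$.
\item[(2)] Any two of them with $w_x,w_{x'}\le C_1b$ satisfy $|\ip{u_x}{u_{x'}}|\le1/J$.
\end{enumerate}
We have $s(h)\le1/N$. By \eqref{eq:shell}, the number of points in (1) is binomial with mean at most $\sqrt J$. The expected number of pairs violating (2) is at most $2\exp(2C_1nb-n/(2J^2))$. So both conditions hold with conditional probability at least $1-2e^{-J}$. We show that a gate for which they hold is not separating.

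A point $X_i$ with $i\in I$ covers $y_\xi$ exactly when $\ip{u_i}\xi\ge2b$. By \eqref{eq:bj}, at most $n-J-1$ of these points do so. Next, suppose that $m=\lceil J/2\rceil$ other points with $w_x>(\log J)/(2n)$ cover $y_\xi$. Summing \eqref{eq:cover} over them and using (2), we get
\[
\frac{m\log J}{2C_1nb}\le\Big|\sum u_x\Big|\le\sqrt{2m}.
\]
This implies $\log J\le C\sqrt{\log n}$, which is false for large $n$. Together with (1), this shows that each point of $\Sigma$ is covered at most $n-J-1+3J/4\le n-2$ times.

The set $\Sigma\setminus U_h$ is a finite union of closed caps of $\Sigma$, each smaller than a hemisphere. We have just shown that their nerve has dimension at most $n-3$. By the nerve theorem, the cohomology of $\Sigma\setminus U_h$ vanishes in degree $n-2$. By Alexander duality, $\Sigma\cap U_h$ is connected.

Consequently, if $p$ lies in the closures of two components of $U_h$, then one of them misses $\Sigma$ and stays within angle $\theta$ of $p$. On that component,
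\[
F(y)\ge\sum_{i\in I}a_i\ip{X_i}y=h\ip py\ge t\cos\theta .
\]
Since $\delta(t\cos\theta)\le\theta^2/\varrho_t^2\le Cb^2<\delta_1$, the component is not deep.

Finally, \eqref{eq:rho} and Lemma~\ref{lem:regular} show that the left-hand side of \eqref{eq:gates} is $\asymp2^n\nu/n$. By the independence of level and shape, and Lemma~\ref{lem:regular} again,
\[
\E[Z_1]\le\frac{C\nu}n\big(n^{-10}+d^2e^{-J}\big)=o(\nu n^{-5}).\qedhere
\]
\end{proof}

It remains to treat the components of $U$ that are not deep. On such a component $F$ attains its minimum. By Lemma~\ref{lem:local}, it does so at the center of a pit, whose depth lies in $(0,\delta_1]$. Let $Z_2$ be the number of pits with depth in $(0,\delta_1]$ that are not hollow and whose center minimizes $F$ on its component of $U$.

\begin{lemma}\label{lem:Z2}
We have $\E[Z_2]=o(\mu)$.
\end{lemma}

\begin{proof}
Let $I$ be a pit of level $h$ and depth $\delta\in(0,\delta_1]$, and write $\varrho=\varrho_h$. We claim that there is a constant $C_2$ such that $p$ does not minimize $F$ on its component whenever some $\eta\in(0,\sqrt\delta)$ and some unit vector $\xi\perp p$ satisfy
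\begin{equation}\label{eq:escape}
\begin{aligned}
&\ip{u_i}\xi\le\eta&&\text{for all }i\in I,\\
&\ip{u_x}\xi\le0&&\text{for all other points $x$ with }w_x\le C_2\eta .
\end{aligned}
\end{equation}
To see this, define $\theta$ by $\tan(\theta/2)=2\varrho\eta/h$, and follow the arc $y_\varphi=\cos\varphi\,p+\sin\varphi\,\xi$ for $0\le\varphi\le\theta$. For $i\in I$,
\[
\ip{X_i}{y_\varphi}\le h\cos\varphi+\varrho\eta\sin\varphi\le\sqrt{h^2+\varrho^2\eta^2}<t,
\]
and the middle expression is less than $h$ at $\varphi=\theta$. Every other point $x$ satisfies $\ip x{y_\varphi}<h$ along the whole arc. This follows from \eqref{eq:escape} if $w_x\le C_2\eta$, and otherwise from \eqref{eq:near}, provided that $C_2$ is large. So the arc lies in $U$ and ends at a point where $F<h$. This proves the claim.

Suppose first that $\delta\le\delta_0$ and that $I$ is not hollow, so that $\iota^2<\delta$. Take $\eta=\iota$, and let $\xi$ be the outer normal of the facet of $\conv\{u_i\}$ nearest to the origin. Then \eqref{eq:escape} holds unless some point has $0<w_x\le C_2\iota$. Given $X_I$, this has probability at most $Cn\iota$, by \eqref{eq:shell}. By \eqref{eq:intensity} and Lemma~\ref{lem:shape}(i), these pits contribute at most
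\[
C\nu\,\delta_0\,n\,\E[\iota]\le C\nu n^{-5.1}.
\]

Now suppose that $\delta_0<\delta\le\delta_1$, and take $\eta=n^{-1.85}<\sqrt{\delta_0}$. Given $X_I$, the number of other points with $w_x\le C_2\eta$ is binomial with mean at most $4$. It exceeds $\ell=\lceil n^{0.03}\rceil$ with probability at most $e^{-\ell}$. Given the values $w_x$, the directions of these points are independent, uniform, and independent of the shape. By Lemma~\ref{lem:shape}(ii), a vector $\xi$ satisfying \eqref{eq:escape} exists except with probability $2e^{-\ell}$. By \eqref{eq:intensity}, these pits contribute at most
\[
C\nu\exp(n^2\delta_1-\ell)\le C\nu\exp(n^{0.02}-n^{0.03}).
\]
Both contributions are $o(\nu n^{-5})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
At most $Z_1+1$ components of $U$ are deep, and at most $Y+Z_2$ are not. Together with Lemma~\ref{lem:hollow}, this gives
\[
Y-1\le H_N\le Y+Z_1+Z_2 .
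\]
By Lemmas~\ref{lem:hollow}, \ref{lem:Z1} and \ref{lem:Z2},
\begin{equation}\label{eq:HY}
\E|H_N-Y|\le\E[Z_1]+\E[Z_2]+\PP(H_N<Y)=o(\mu).
\end{equation}
Since $\mu\asymp\Lambda t^n$, the theorem follows.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

We keep the definitions of $Y$, $\mu$ and $\mu_0$, and now also allow $d\ge2$ to be fixed. In that case constants may depend on $d$, and hollow sets have $s(h)\le C/N$. The proof of Lemma~\ref{lem:hollow} still gives $H_N\ge Y-1$. It also gives $\mu\asymp\mu_0\asymp N$, because $\varrho_t^n\asymp1/N$ and $\E[\min\{\iota^2,\delta_0\}]>0$.

To study the distribution of $Y$, we plant a hollow set. Let $(X_1^*,\dots,X_d^*)$ be independent of $X=(X_1,\dots,X_N)$, with the law of $X_{[d]}$ conditioned to be hollow. Put $X^*=(X_1^*,\dots,X_d^*,X_{d+1},\dots,X_N)$. Let $Y^*$ be the number of hollow pits of $X^*$, and let $\mathcal E$ be the event that $[d]$ is one of them. By exchangeability, for every bounded $g$,
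\begin{equation}\label{eq:palm}
\E[Yg(Y)]=\mu_0\,\E[\mathbf 1_{\mathcal E}\,g(Y^*)],\qquad\mu=\mu_0\,\PP(\mathcal E).
\end{equation}

\begin{lemma}\label{lem:plant}
If $d\to\infty$ and $d\le\alpha\log N$, then $\PP(\mathcal E,\ Y^*\ne Y+1)\to0$. If $d$ is fixed, then $Y^*-Y$ is tight as $N\to\infty$.
\end{lemma}

\begin{proof}
Let $d$ be fixed. A hollow pit of only one of $X$ and $X^*$ has all its points within distance $C\varrho_t$ of one of the $2d$ points $X_i,X_i^*$, $i\le d$. The number of points that are this close has bounded mean. This proves tightness.

Now let $d\to\infty$. The expected number of hollow sets of $X$ that meet $[d]$ is at most $d^2\mu_0/N$. Each $X_i^*$ is uniform, by rotation invariance. So the expected number of hollow sets disjoint from $[d]$ whose cap $\{\ip p\cdot\ge h\}$ contains one of the $2d$ points above is at most $4d\mu_0/N$. Both bounds tend to zero by Lemma~\ref{lem:hollow}. It remains to show that, on $\mathcal E$, the configuration $X^*$ is unlikely to have a hollow set $I'\ne[d]$ that meets $[d]$.

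The planted shape has a density at most $Cn^5\delta_0$ with respect to the law of a centered shape. By Lemma~\ref{lem:regular}, it is regular with probability tending to one. Condition on a regular planted set, with center $p$ and level $h$, and put $\varrho=\varrho_h$ and $z=p/h$.

Let $K\subset[d]$ with $|K|=j$, where $1\le j\le n$. Let $P_K$ be the orthogonal projection onto the $j$-dimensional space $L_K:=\{X_i^*:i\in[d]\setminus K\}^\perp$. The solutions of the equations $\ip{X_i^*}\cdot=1$, $i\in[d]\setminus K$, form the affine space $z+L_K$. Its distance from the origin is $(h^2+\varrho^2s_K^2)^{-1/2}$, where $s_K$ is the distance from the origin to the affine hull of $\{u_i:i\notin K\}$. By \eqref{eq:bj},
\[
s_K\le\beta_j:=\begin{cases}b_j,&j\le n^{0.9},\\ 1,&j>n^{0.9}.\end{cases}
\]
Suppose that $[d]\setminus K\subseteq I'$, and that the hollow set $I'$ has center $p'$ and level $h'$. Then $z':=p'/h'\in z+L_K$, and
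\[
|P_Kz'|^2=\frac1{h'^2}-\frac1{h^2+\varrho^2s_K^2}\le C\varrho^2(\delta_0+\beta_j^2).
\]
The same holds for $z$. Since $\delta_0\le\beta_j^2$, we obtain
\begin{equation}\label{eq:close}
|P_Kz|+|P_Kz'|\le C\varrho\beta_j .
\end{equation}
We distinguish two cases, according to the size of $[d]\setminus I'$. Put $j_0=\lceil n^{0.4}\rceil$.

\emph{Case 1: $|[d]\setminus I'|\le j_0$.} Enlarge $[d]\setminus I'$ to a set $K$ of size $j_0$, and put $\beta=\beta_{j_0}\le Cn^{-0.8}\sqrt{\log n}$. Let $x=X_l$ with $l\in I'\setminus[d]$. By \eqref{eq:close}, $|x-p|\le|x-p'|+|p'-p|\le C\varrho$, so $\varrho_{h_x}\le C\varrho$ and $|P_Kx|\le C\varrho(\beta+|P_Ku_x|)$. Moreover,
\[
\varrho^2w_x/h=1-\ip xz=\ip{P_Kx}{z'-z}.
\]
On $\mathcal E$ we therefore have
\[
0<w_x\le C\beta\,(\beta+|P_Ku_x|).
\]
In particular $w_x\le C\beta$. We have $\E|P_Ku_x|\le\sqrt{j_0/n}$. By \eqref{eq:shell} and concentration on the sphere, the expected number of pairs $(x,K)$ with $w_x\le C\beta$ and $|P_Ku_x|>n^{-1/4}$ is at most
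\[
2e^{Cn\beta}\,d^{\,j_0}\,e^{-c\sqrt n}\longrightarrow0 .
\]
If there is no such pair, then $0<w_x\le n^{-1.04}$. By \eqref{eq:shell}, the probability that any point has this property is $O(n^{-0.04})$.

\emph{Case 2: $j:=|[d]\setminus I'|>j_0$.} Fix $K=[d]\setminus I'$ and the indices of the $j$ new points $x_1,\dots,x_j$. Then $z'$ is the zero of the random affine map $z'\mapsto(\ip{x_l}{z'}-1)_{l\le j}$ on $z+L_K$. Let $\mathcal D$ be the set of $z'\in z+L_K$ such that $|P_Kz'|\le C\varrho\beta_j$ and $h'=1/|z'|$ has depth in $(0,\delta_0]$. By the Kac--Rice formula \cite[Chapter 6]{AW}, the probability that $I'$ is hollow is at most
\[
\int_{\mathcal D}\big(h'f(h')\big)^j\;\E\Big[\,|\det(P_Kx_1,\dots,P_Kx_j)|\ \Big|\ \ip{x_l}{z'}=1\text{ for all }l\Big]\,dz' .
\]
The volume of $\mathcal D$ is at most $(C\varrho\beta_j/\sqrt j)^j$, and $f(h')\le Cn/(N\varrho^2)$. Under the conditioning, the points $x_l=h'p'+\varrho_{h'}u_l'$ are independent, with $u_l'$ uniform on the unit sphere of $(p')^\perp$. So $\E|P_Kx_l|\le C\varrho(\beta_j+\sqrt{j/n})$, and Hadamard's inequality bounds the conditional expectation by the $j$th power of this quantity.

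There are at most $(e^2dN/j^2)^j$ choices of $K$ and the new indices. The total probability for this value of $j$ is thus at most
\[
\bigg(\frac{Cn^2\beta_j\big(\beta_j+\sqrt{j/n}\big)}{j^{5/2}}\bigg)^{j}.
\]
If $j_0<j\le n^{0.9}$, then $\beta_j\le Cjn^{-1.2}\sqrt{\log n}\le\sqrt{j/n}$, and the base is at most $Cn^{-0.1}\sqrt{\log n}$. If $j>n^{0.9}$, the base is at most $Cn^{-1/4}$. Hence the sum over $j>j_0$ tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By passing to subsequences, we may assume that $d$ is constant or tends to infinity. We may also assume that one of $d\le\log N$ and $d>\log N$ holds throughout.

(a) If $d>\log N$, then $\E[H_N]\to0$ by \eqref{eq:crude}. Otherwise, $\Lambda\to0$ forces $d\to\infty$, and Theorem~\ref{thm:mean} gives $\E[H_N]\le C\Lambda\to0$.

In (b) and (c), $\Lambda$ is bounded away from zero, so $d\le\log N$. If $d\to\infty$, then $\varrho_t^n\le C\sqrt n/N$ and \eqref{eq:Lambda} imply $\varrho_t^2\le C/n$. Hence $t^n\asymp1$, and
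\[
\E[H_N]\sim\mu\asymp\Lambda .
\]

The variable $\PP(\mathcal E\mid X)$ changes by at most $C/N$ when one point of $X$ is moved, because the planted cap contains a given point with probability at most $C/N$. By the Efron--Stein inequality, its variance is at most $C/N$. Since $\PP(\mathcal E)\ge c$, we deduce from \eqref{eq:palm} that
\begin{equation}\label{eq:stein}
\Big|\E\Big[\frac Y\mu\,g(Y)-g(Y+1)\Big]\Big|\le C\,\E\big[\mathbf 1_{\mathcal E}\,|g(Y^*)-g(Y+1)|\big]+\frac{C\|g\|_\infty}{\sqrt N}.
\end{equation}

(b) Here $d\to\infty$ and $\mu\asymp1$. By Lemma~\ref{lem:plant}, the right-hand side of \eqref{eq:stein} tends to zero uniformly over $\|g\|_\infty\le2$. So (F3) gives $d_{TV}(Y,\operatorname{Poisson}(\mu))\to0$. By \eqref{eq:HY}, we have $\PP(H_N\ne Y)\to0$ and $\E[H_N]-\mu\to0$. This proves (b).

(c) Here $\mu\to\infty$, whether $d$ is constant or not. Apply \eqref{eq:stein} to $g(y)=\psi(y/\mu)$, where $\psi(x)=\max\{-1,\min\{1,x-1\}\}$. This function is bounded by $1$ and is $(1/\mu)$-Lipschitz. By Lemma~\ref{lem:plant}, the right-hand side of \eqref{eq:stein} tends to zero in both cases. Therefore
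\[
\E\big[(Y/\mu-1)\,\psi(Y/\mu)\big]\longrightarrow0,
\]
so $Y/\mu\to1$ in probability. Since $H_N\ge Y-1$, it follows that $H_N\to\infty$ in probability. If $d\to\infty$, then \eqref{eq:HY} also gives $H_N/\E[H_N]\to1$ in probability.

Finally, every sequence has a subsequence to which one of (a), (b), (c) applies. In case (b), $\PP(H_N=0)=e^{-\E[H_N]}+o(1)$ stays away from $0$ and $1$. This proves the two equivalences.
\end{proof}

\end{document}
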